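# A CONVERSE TO SONER'S COMPARISON THEOREM, AND NONUNIQUENESS FOR HAMILTON-JACOBI EQUATIONS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The standard comparison theorem for $u_t+H(x,t,u,\nabla u)=0$ with state constraints uses two hypotheses that the interior theory does not need: a cone condition on the domain $\Omega$, and uniform continuity of $H$ in the gradient. We prove a converse for the first. Let $\Omega\subset R^N$ be a bounded open set such that nearby points of $\overline\Omega$ are joined by short $C^1$ paths in $\overline\Omega$. Then continuous subsolutions can be compared with lower semicontinuous supersolutions, for every Hamiltonian satisfying the standard hypotheses, if and only if $\Omega$ is Lipschitz.

The second hypothesis cannot be omitted even in a ball. For every bounded convex open set in dimension $N\ge2$ we construct a locally Lipschitz Hamiltonian $H(t,p)$ for which the problem with zero initial data has infinitely many continuous solutions. We also give a coercive, nonconvex stationary problem with infinitely many Lipschitz solutions in a non-Lipschitz polyhedron of $R^3$.

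## I. INTRODUCTION

We study the equation

$$u_t+H(x,t,u,\nabla u)=0\quad\text{in }\Omega\times(0,T),\tag{1}$$

where $\Omega$ is a bounded open subset of $R^N$ and $H$ is continuous. The boundary condition is that of state constraints: $u$ must be a viscosity subsolution at the points of $\Omega$ and a viscosity supersolution at all points of $\overline\Omega$. H. M. Soner [15] introduced this condition to describe the value of a control problem whose trajectories may not leave $\overline\Omega$. I. Capuzzo-Dolcetta and P.-L. Lions [4] developed it for general Hamiltonians. Our question is when it determines the solution.

If boundary values are prescribed pointwise, the comparison principle of M. G. Crandall and P.-L. Lions [6] requires only monotonicity of $H$ in $u$ and a continuity condition in $x$. These are (H1) and (H2) below. With state constraints, the proof in [15, 4] shifts the subsolution towards the interior, and this calls for two more hypotheses. The domain must satisfy a uniform cone condition, as Lipschitz domains do. The Hamiltonian must be uniformly continuous in the gradient near $\partial\Omega$, which is (H3). Much of [4, §III] is a search for substitutes for (H3), namely a Lipschitz subsolution, a convex Hamiltonian or a starshaped domain. It is also noted there that the smoothness of $\Omega$ can be relaxed.

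Later work has provided other formulations and other sufficient conditions. We mention H. Ishii and S. Koike [12] and H. Frankowska and S. Plaskacz [8]. Control problems on stratified sets are treated by C. Hermosilla and H. Zidani [9] and by G. Barles and E. Chasseigne [3], with additional inequalities along the strata. Coercive nonconvex Hamiltonians in $C^1$ domains are treated by N. Forcadel, C. Imbert and R. Monneau [7]. As far as we know, the literature does not settle whether the cone condition is necessary for the original formulation. Nor does it settle whether (H1) and (H2) alone give uniqueness for (1) in a convex domain.

The definitions and a geometric lemma are collected in §II.

In §III we characterize the domains in which comparison between continuous subsolutions and lower semicontinuous supersolutions of (1) holds for all $H$ satisfying (H1)–(H3). We assume only that nearby points of $\overline\Omega$ are joined by short $C^1$ paths in $\overline\Omega$. Among such sets, the domains in question are exactly the Lipschitz ones. In particular, this comparison principle fails in a domain with a cusp, in any polyhedron that is not Lipschitz, and in the von Koch snowflake.

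In §IV we show that, in every bounded convex domain of dimension at least two, some locally Lipschitz $H=H(t,p)$ admits an infinite-dimensional family of continuous solutions with zero initial data. Such a Hamiltonian satisfies (H1) and (H2) trivially. The solutions are convex in $x$, and their boundary values can be prescribed through an arbitrary function with small Lipschitz constant. A different effect of the lack of uniform continuity in $p$, unrelated to boundary conditions, was found recently by H. V. Tran and Y. Yu [16].

Both constructions use the time variable. In §V we add a short stationary example in a non-Lipschitz polyhedron of $R^3$, where a coercive, globally Lipschitz, nonconvex Hamiltonian has infinitely many Lipschitz solutions.

## II. DEFINITIONS AND ELEMENTARY FACTS

We write $K=\overline\Omega$, and $B(x,r)$ denotes an open ball. Hamiltonians belong to $C(K\times[0,T]\times R\times R^N)$, and test functions $\varphi$ belong to $C^1(R^{N+1})$.

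**Definition.** A *subsolution* of (1) is a function $u\in C(K\times[0,T])$ such that $\varphi_t+H(x,t,u,\nabla\varphi)\le0$ at every local maximum point of $u-\varphi$ lying in $\Omega\times(0,T)$.

A *supersolution* is a lower semicontinuous function $v:K\times[0,T]\to(-\infty,+\infty]$ such that $\varphi_t+H(x,t,v,\nabla\varphi)\ge0$ at every local minimum point of $v-\varphi$ relative to $K\times(0,T)$ at which $v$ is finite.

A *constrained solution* is a function that is both. It is therefore continuous.

Lower semicontinuous supersolutions are the ones that occur in applications. The value function of a constrained control problem with convex data is in general no more regular, and the same is true of the increasing limit of penalized solutions.

We use the following hypotheses, as in [4]. In (H2) and (H3), $R>0$ is arbitrary, $|s|\le R$, and $\omega_R$ is a modulus.

- (H1) $H(x,t,s,p)$ is nondecreasing in $s$.
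- (H2) $|H(x,t,s,p)-H(y,t,s,p)|\le\omega_R(|x-y|(1+|p|))$.
- (H3) $|H(x,t,s,p)-H(x,t,s,q)|\le\omega_R(|p-q|)$ for $x$ in a fixed neighborhood of $\partial\Omega$.

We call $\Omega$ *Lipschitz* if near each boundary point, in suitable orthonormal coordinates, it is the strict epigraph of a Lipschitz function. Our standing assumption in §III is much weaker:

- (G) For every $r>0$ there is $\rho>0$ such that any two points of $K$ at distance less than $\rho$ are joined by a $C^1$ path in $K$ of length less than $r$.

The derivative of the path may vanish. Polygonal lines of finite length are therefore allowed, even with infinitely many sides accumulating at the endpoints. Thus polyhedra, the usual cusps and the von Koch snowflake satisfy (G).

Two standard facts will be used without comment (see [1, 5]). A supremum of subsolutions is a subsolution if it is continuous. A continuous function that satisfies the viscosity inequalities except possibly at finitely many times $t_0$ satisfies them at those times too. For the latter, one perturbs the test function by $\pm\varepsilon/(t_0-t)$ on $t<t_0$.

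We denote by $E\subset[0,1]$ the middle-thirds Cantor set and by $c$ the Cantor function. For $k\ge1$, the set $[0,1]\setminus E$ has $2^{k-1}$ components of length $3^{-k}$, called the *gaps of generation $k$*. The values of $c$ on them are the odd multiples of $2^{-k}$.

A unit vector $n$ is an *exterior normal* to $K$ at $y\in K$ if $B(y+\rho n,\rho)\cap K=\emptyset$ for some $\rho>0$. The next lemma is a form of R. T. Rockafellar's characterization of epi-Lipschitz sets [14]. We include its proof.

**Lemma II.1.** *Let $x_0\in\partial K$, and suppose that $K$ is not, near $x_0$, the epigraph of a Lipschitz function in any orthonormal coordinates. Then for all $r\in(0,1)$ and $\rho>0$ there are points $y_0,\dots,y_N\in K\cap B(x_0,\rho)$, with exterior normals $n_0,\dots,n_N$, such that*

$$\max_i\,n_i\cdot e>-r\quad\text{for every unit vector }e.\tag{2}$$

*Proof.* Let $\mathcal N$ be the set of exterior normals at points of $K\cap B(x_0,\rho)$. It is not empty, as we see by projecting onto $K$ an exterior point close to $x_0$. If the convex hull of $\mathcal N$ meets $B(0,r)$, Carathéodory's theorem gives (2).

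Otherwise there is a unit vector $e$ with $n\cdot e\le-r$ for all $n\in\mathcal N$. Let $y\in K\cap B(x_0,\rho/2)$, let $\xi$ be a unit vector with $|\xi-e|<r$, and set $f(t)=\operatorname{dist}(y+t\xi,K)$ for $0\le t<\rho/4$. Suppose $f(t)>0$, and let $y'$ be a point of $K$ nearest to $y+t\xi$. Then $y'\in B(x_0,\rho)$ and $n=(y+t\xi-y')/f(t)$ belongs to $\mathcal N$. The upper right derivative of $f$ at $t$ is at most $n\cdot\xi<0$. Since $f(0)=0$, it follows that $f\equiv0$.

Hence $y+\Gamma\subset K$ for all $y\in K\cap B(x_0,\rho/2)$, where $\Gamma$ is the open truncated cone formed by the vectors $t\xi$ with $t>0$. The set $x_0-\Gamma$ misses $K$, because $x_0$ is not interior to $K$. So every line parallel to $e$ and close to $x_0$ enters $K$ exactly once near $x_0$. The inclusions $y+\Gamma\subset K$ make the height of the entry point a Lipschitz function, which contradicts the assumption. $\square$

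## III. DOMAINS IN WHICH COMPARISON HOLDS

**Theorem III.1.** *Let $\Omega$ be a bounded open set satisfying (G). The following are equivalent.*

(a) *$\Omega$ is Lipschitz.*

(b) *For every $T>0$ and every $H$ satisfying (H1)–(H3), if $u$ is a subsolution and $v$ is a supersolution of (1) with $u(\cdot,0)\le v(\cdot,0)$, then $u\le v$ on $K\times[0,T)$.*

*Moreover, if $\Omega$ is the interior of $K$ and is not Lipschitz, then (b) already fails for a linear Hamiltonian $H=b(x,t)\cdot p$, with $b$ continuous and affine in $x$.*

**Remarks.** (i) The implication (a)⇒(b) is Soner's argument [15, 4] and does not use (G). The new statement is the converse.

(ii) The equivalence remains true if (b) is required only for bounded $v$, as the proof shows.

(iii) We do not know the exact class of domains when $v$ is required to be continuous, or for the stationary problem.

*Proof that* (a) *implies* (b). Suppose that $u>v$ somewhere in $K\times[0,T)$. For small $\sigma>0$,

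$$M=\max\big(u-v-\sigma/(T-t)\big)$$

is positive, and it is attained only at times in $(0,T)$.

Assume first that it is attained at a point $(x_0,t_0)$ with $x_0\in\partial\Omega$. There are a unit vector $e$ and $\kappa>0$ such that $B(y+\varepsilon e,\kappa\varepsilon)\subset\Omega$ for $y\in K$ near $x_0$ and small $\varepsilon>0$. For $0<\alpha\le\varepsilon$, let $(x,t,y,\tau)$ maximize

$$u(x,t)-v(y,\tau)-\frac{\sigma}{T-t}-\Big|\frac{x-y}{\varepsilon}-e\Big|^2-\frac{(t-\tau)^2}{\alpha}-|y-x_0|^2-(t-t_0)^2 .$$

Evaluation at $(x_0+\varepsilon e,t_0,x_0,t_0)$ shows that the maximum is at least $M-o(1)$ as $\varepsilon\to0$. Hence $|x-y|\le C\varepsilon$, $|t-\tau|\le C\sqrt\alpha$, and $t$ stays away from $T$. By the uniform continuity of $u$, the first three terms add up to at most $M+o(1)$. The last four terms therefore tend to $0$, uniformly in $\alpha$.

For small $\varepsilon$ we thus have $x\in\Omega$, $t,\tau\in(0,T)$ and $s:=u(x,t)>v(y,\tau)$. The vector $p=\frac2\varepsilon\big(\frac{x-y}\varepsilon-e\big)$ satisfies $|x-y|\,|p|\to0$. The viscosity inequalities and (H1) give

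$$\sigma T^{-2}+2(t-t_0)\le H\big(y,\tau,s,p-2(y-x_0)\big)-H(x,t,s,p).$$

Since $|p|\le C/\varepsilon$, we may choose $\alpha=\alpha(\varepsilon)$ so small that replacing $\tau$ by $t$ changes the right side by at most $\varepsilon$. By (H2) and (H3) the right side then tends to $0$, a contradiction.

If $M$ is attained only in $\Omega\times(0,T)$, we take $e=0$ and omit the last two terms. The points $(y,\tau)$ accumulate only at points where $M$ is attained, so again $x\in\Omega$ for small $\varepsilon$. The same computation applies, and (H3) is not needed. $\square$

For the converse, we move a point along a short loop in $K$ and let it carry its neighbors by an affine flow. At a point where $K$ is not Lipschitz, the loop can be chosen so that every close neighbor leaves $K$ on the way.

**Lemma III.1.** *Assume (G), and let $x_0=0$ be as in Lemma II.1. For every $\delta\in(0,1/2]$ there are $\varepsilon>0$ and $C^1$ maps $y:[0,1]\to K$ and $A:[0,1]\to R^{N\times N}$ such that:*

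(i) *$(y,A)=(0,I)$ and $(\dot y,\dot A)=0$ at both endpoints, and $|\dot y|+|\dot A|\le\delta$ on $[0,1]$;*

(ii) *if $0<|z|\le\varepsilon$, then $y(t)+A(t)z\notin K$ for some $t$.*

*Proof.* Take $r>0$ small, take $\rho$ from (G), and take $y_i,n_i$ from Lemma II.1. For $i=0,\dots,N$ in turn we do the following.

1. Keeping $A=I$, we move $y$ in $K$ from $0$ to $y_i$ along a path of length less than $r$.
2. Keeping $y=y_i$, for each $j=1,\dots,N$ we set $Az=z+\beta z_jn_i$, where $\beta$ starts at $0$, covers $[-\sqrt N r,\sqrt Nr]$ and returns to $0$.
3. We bring $y$ back to $0$ along the same path.

The loop $(y,A)$ has length at most $\ell=C_Nr$. By stopping at the corners and at the endpoints, we make it $C^1$ on $[0,1]$. We then take as new parameter the integral of $|\dot y|+|\dot A|+\ell$, normalized to run over $[0,1]$. The speed becomes at most $2\ell$, so (i) holds if $r$ is small.

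By (2) and compactness, there is $\kappa>0$ with $\max_i n_i\cdot e+r\ge\kappa$ for all unit vectors $e$. Every $z\ne0$ has a coordinate with $|z_j|\ge|z|/\sqrt N$. So at some time, and for some $i$, we have

$$y=y_i,\qquad n_i\cdot Az\ge\kappa|z|,\qquad |Az|\le2|z|.$$

If $|z|$ is small enough, $y_i+Az$ then lies in the exterior ball at $y_i$. $\square$

*Proof that* (b) *implies* (a). We suppose that $\Omega$ is not Lipschitz and construct a counterexample with $T=1$.

*Case 1: $\Omega\ne\operatorname{int}K$.* We may assume that $0\notin\Omega$ and $B(0,\rho)\subset K$, with $\rho<1$. Set

$$H(p)=\big||p|-1\big|-1,\qquad u=t-|x|,\qquad v=\min\{t,(t+|x|-\rho)^+\}.$$

Then $u$ is a classical solution in $\Omega$, and $H(p)\ge-\min(1,|p|)$. Let $\varphi$ touch $v$ from below. At a point where $v=t$ we have $\varphi_t=1$. At any other point $|x|<\rho$, and $v$ coincides nearby with the convex function $(t+|x|-\rho)^+$, so that $\varphi_t\ge|\nabla\varphi|$. Hence $v$ is a supersolution. We have $u\le v$ at $t=0$, whereas $u(0,t)=t>0=v(0,t)$ for $0<t<\rho$.

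*Case 2: $\Omega=\operatorname{int}K$.* Then $\partial\Omega=\partial K$, and some boundary point, which we take to be $0$, is as in Lemma II.1. For $k\ge1$ we apply Lemma III.1 with $\delta=6^{-k}$. We obtain a loop and a radius $\varepsilon_k$, and we may assume $\varepsilon_{k+1}\le\varepsilon_k/2$.

On each gap of generation $k$ let $(y,A)$ be the $k$th loop, rescaled affinely in time. On $E$ let $(y,A)=(0,I)$. In a gap of generation $k$ the derivative is at most $2^{-k}$, vanishes at the endpoints, and has integral zero. Hence $(y,A)$ is $C^1$ on $[0,1]$. Moreover $|A-I|\le1/2$. The maps

$$\Phi_t(z)=y(t)+A(t)z$$

are the flow of the continuous field $b(x,t)=\dot y+\dot AA^{-1}(x-y)$. The Hamiltonian $H=b\cdot p$ satisfies (H1)–(H3).

Let $v=0$ on the curve $\{(y(t),t)\}$ and $v=+\infty$ elsewhere. If $\varphi$ touches $v$ from below, then $t\mapsto\varphi(y(t),t)$ has a local maximum, so $\varphi_t+b\cdot\nabla\varphi=0$. Thus $v$ is a supersolution.

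We now build the subsolution. For a gap $J$ of generation $k$ and $0<|z|\le\varepsilon_k$, set

$$\chi_J(z,t)=\int_{J\cap[0,t]}\operatorname{dist}(\Phi_\tau(z),K)\,d\tau\Big/\int_J\operatorname{dist}(\Phi_\tau(z),K)\,d\tau .$$

The denominator is positive by Lemma III.1(ii). So $\chi_J$ is continuous, takes values in $[0,1]$, equals $0$ before $J$, and equals $1$ after $J$. Let $\phi_k$ be the average of the $\chi_J$ over the $2^{k-1}$ gaps of generation $k$. Counting the gaps to the left of $t$ gives

$$|\phi_k(z,t)-c(t)|\le2^{-k}.\tag{3}$$

Choose a continuous nonincreasing function $\zeta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\phi(z,t)=\sum_{k\ge1}\big[\zeta(|z|/\varepsilon_k)-\zeta(|z|/\varepsilon_{k+1})\big]\,\phi_k(z,t)\quad(z\ne0),\qquad\phi(0,t)=c(t).$$

The $k$th coefficient is nonnegative and is supported in $\varepsilon_{k+1}/2\le|z|\le\varepsilon_k$. The sum of the coefficients is at most $1$, and equals $1$ for small $z\neq0$. By (3), $\phi$ is continuous on $R^N\times[0,1]$. Also $0\le\phi\le1$ and $\phi(\cdot,0)=0$.

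Let $u(x,t)=\phi(\Phi_t^{-1}(x),t)$. Suppose that $\Phi_{t_0}(z_0)\in\Omega$. Then $\Phi_t(z)\in K$ for $(z,t)$ in a product neighborhood of $(z_0,t_0)$. In this neighborhood $\phi$ does not depend on $t$: this holds for $z\ne0$ by construction, and for $z=0$ by continuity. So in $\Omega\times(0,1)$ the function $u$ is locally constant along the trajectories of $b$. Any test function touching $u$ there satisfies $\varphi_t+b\cdot\nabla\varphi=0$, and $u$ is a subsolution.

We have $u(\cdot,0)=0\le v(\cdot,0)$, and yet

$$u(y(t),t)=c(t)>0=v(y(t),t)\quad\text{for }0<t<1 .$$

Thus (b) fails.

To obtain a bounded supersolution, replace $+\infty$ by $2$ in the definition of $v$, and take $H=b\cdot p+(s-1)^+|b\cdot p|$. This Hamiltonian satisfies (H1)–(H3) and is unchanged for $s\le1$. Off the curve, every test function touching $v$ from below has $\varphi_t=0$, while $H(x,t,2,\cdot)\ge0$. $\square$

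## IV. NONUNIQUENESS IN CONVEX DOMAINS

Bounded convex domains are Lipschitz, so uniqueness holds in them under (H1)–(H3). We now drop (H3).

**Theorem IV.1.** *Let $N\ge2$, let $\Omega\subset R^N$ be a nonempty bounded convex open set, and let $T>0$. There is a locally Lipschitz function $H(t,p)$ on $[0,T]\times R^N$, with $|H|+|\nabla_pH|\le C(1+|p|)^{2N+4}$ almost everywhere, such that the problem*

$$u_t+H(t,\nabla u)=0,\qquad u(\cdot,0)=0\tag{4}$$

*has infinitely many constrained solutions.*

*More precisely, there is a continuous nondecreasing map $\tilde c$ of $[0,T]$ onto $[0,1]$ with the following property. For every $g:[0,1]\to R$ with $g(0)=0$ and Lipschitz constant at most $1/48$, problem (4) has a constrained solution $u^g$, convex in $x$, such that $u^g(x,t)=g(\tilde c(t))$ for $x\in\partial\Omega$.*

**Remarks.** (i) For the stationary problem in a strictly starshaped domain, (H3) is not needed [4, Theorem III.5]. An analogous statement for the Cauchy problem is indicated in Remark (ii) at the end of [4, §III]. Theorem IV.1 shows that it requires a further hypothesis.

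Either of two simple hypotheses suffices for (4). Let $0\in\Omega$ and $\lambda>1$. If $H$ does not depend on $t$, then $\lambda u(x/\lambda,t/\lambda)$ is a subsolution in the neighborhood $\lambda\Omega$ of $K$. If $H\ge-C$, the same is true of $\lambda u(x/\lambda,t)-(\lambda-1)Ct$. In both cases the usual doubling of variables gives uniqueness.

(ii) Since $u^g<1$, all the $u^g$ also satisfy the Dirichlet condition $u=1$ on $\partial\Omega$ in the generalized sense of [5, §7]. Uniqueness therefore fails for that problem as well.

(iii) The proof uses many short evolutions, each of which cuts a cap off a convex set of gradients. Together they carry information from $|p|=\infty$ down to bounded gradients in finite time. We were guided by the way in which short first-order steps produce curvature effects in the games of R. V. Kohn and S. Serfaty [13].

We may assume $0\in\Omega$. Let $\gamma$ be the gauge of $\Omega$ and let $d=1-\gamma$. Thus $0\le d\le1$ on $K$, and $d=0$ exactly on $\partial\Omega$. We write $h_Q(x)=\max_{p\in Q}p\cdot x$, and we denote by $\Omega^\circ$ the polar body of $\Omega$, so that $h_{\Omega^\circ}=\gamma$. For $u\in C(K)$ we set

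$$u^*(p)=\max_{x\in K}\,(p\cdot x-u(x)).$$

This function is Lipschitz with constant $\max_K|x|$.

**Definition.** A *layer* is a triple $(Q,\lambda,m)$, where $\lambda\ge1$, $m\in R$, and $Q$ is a compact convex set with

$$\lambda\,\Omega^\circ\subset Q\subset\Big(\lambda+\frac1{16\lambda}\Big)\Omega^\circ.\tag{5}$$

We call $\lambda$ its *slope* and $m$ its *height*. A *stack of level $\mu$* is an infinite sequence of layers $(Q_i,\lambda_i,m_i)$, $i\ge0$, such that

$$\lambda_{i+1}\ge2\lambda_i,\qquad|m_i-\mu|\le\frac1{16\lambda_i}.\tag{6}$$

Its *envelope* is the convex function $u=\sup_iR_i$ on $K$, where

$$R_i(x)=m_i+h_{Q_i}(x)-\lambda_i-1/\lambda_i .$$

**Lemma IV.1.** *The envelope $u$ of a stack of level $\mu$ has the following properties.*

(i) *$u\le\mu-\sqrt d$, and $R_i\ge\mu-3/\lambda_i$ where $d\le\lambda_i^{-2}$. In particular $u\in C(K)$ and $u=\mu$ on $\partial\Omega$.*

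(ii) *$u^*=\lambda_i+1/\lambda_i-m_i$ on $\partial Q_i$.*

(iii) *$u=\max_{j\le i}R_j$ where $d\ge\lambda_i^{-2}$. The restriction of $u^*$ to $Q_i$ depends only on the layers of index at most $i$.*

*Proof.* By (5) and (6),

$$\mu-\lambda_id-\frac{17}{16\lambda_i}\le R_i\le\mu-\lambda_id-\frac7{8\lambda_i}\quad\text{on }K .$$

This gives (i).

Let $S_i=\{d=\lambda_i^{-2}\}$. On $S_i$ we have $R_i\ge\mu-33/(16\lambda_i)$. For $j\ne i$ the ratio $r=\lambda_j/\lambda_i$ lies outside $(1/2,2)$, so on $S_i$

$$R_j\le\mu-\frac1{\lambda_i}\Big(r+\frac7{8r}\Big)\le\mu-\frac9{4\lambda_i}<R_i .$$

Thus $u=R_i$ on $S_i$.

If $p\in Q_i$, then $p\cdot x-u\le p\cdot x-R_i\le\lambda_i+1/\lambda_i-m_i$. If $p\in\partial Q_i$, equality holds at the point where the ray from the origin in the direction of an outer normal to $Q_i$ at $p$ meets $S_i$. This proves (ii).

For $j>i$ we have $Q_j\supset Q_i$, so $R_j-R_i$ is nondecreasing along rays from the origin. It is negative on $S_i$, hence on $\{d\ge\lambda_i^{-2}\}$. Next let $p\in Q_i$. The function $p\cdot x-R_i$ is nonincreasing along rays, lies above $p\cdot x-u$, and agrees with it on $S_i$. So the maximum defining $u^*(p)$ is attained in $\{d\ge\lambda_i^{-2}\}$. This proves (iii). $\square$

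A *move* changes one layer of a stack, other than the first, in one of two ways:

- the layer is deleted;
- the layer $(Q,\lambda,m)$ is replaced by a layer $(Q',\lambda',m)$ of the same height, where $Q'$ is the intersection of $Q$ with a closed half-space.

The result is required to be a stack of the same level. In the second case,

$$\text{every extreme point of }Q'\text{ lies on }\partial Q.\tag{7}$$

Indeed, a point of $Q'$ interior to $Q$ is the midpoint of a short segment of $Q'$ parallel to the boundary of the half-space. This is the only place where $N\ge2$ is used.

The next lemma says that a single Hamiltonian performs a given move, whatever the heights may be.

**Lemma IV.2.** *Consider a family of stacks, indexed by $g$, with the same $Q_j$ and $\lambda_j$ but possibly different heights and levels $\mu^g$. Apply the same move to the layer of index $i+1$ in each of them. Let $u_0^g$ and $u_1^g$ be the envelopes before and after the move.*

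*Then there is a function $\eta$ on $R^N$, independent of $g$, with*

$$|\eta|\le3,\qquad\operatorname{Lip}\eta\le2\max_K|x|,\qquad\eta=0\text{ on }Q_i,$$

*such that for each $g$ the equation $U_\theta+\eta(\nabla U)=0$ has a viscosity solution in $\Omega\times(0,1)$ with $U(\cdot,0)=u_0^g$ and $U(\cdot,1)=u_1^g$. This solution is convex and continuous on $K\times[0,1]$. For every layer $j$ that is not moved, it satisfies*

$$R_j\le U(\cdot,\theta)\le(1-\theta)u_0^g+\theta u_1^g .\tag{8}$$

*Proof.* Set

$$\eta=\sup_g\big[(u_1^g)^*-(u_0^g)^*\big].$$

The Lipschitz bound is clear. Lemma IV.1(i) and (iii) give $|u_1^g-u_0^g|\le3/\lambda_i$, hence $|\eta|\le3$. They also give $\eta=0$ on $Q_i$.

Let $p$ be an extreme point of one of the convex sets of the new stack. By (7) and Lemma IV.1(ii), the height cancels in $(u_1^g)^*(p)-(u_0^g)^*(p)$. This difference is $0$ for a layer that is not moved, and it is $\lambda'+1/\lambda'-\lambda-1/\lambda$ for a replaced layer. Therefore

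$$(u_0^g)^*+\eta\ge(u_1^g)^*\text{ on }R^N,\quad\text{with equality at all these points }p.\tag{9}$$

We fix $g$, drop it from the notation, and use Hopf's formula [10, 2]:

$$U(x,\theta)=\sup_{p\in R^N}\big(p\cdot x-u_0^*(p)-\theta\eta(p)\big).\tag{10}$$

The function $U$ is convex in $(x,\theta)$ and Lipschitz in $\theta$. By convex duality $U(\cdot,0)=u_0$. The inequality in (9) gives $U(\cdot,1)\le u_1$. The equality in (9) gives the reverse inequality, since $h_Q$ is a maximum over the extreme points of $Q$.

The upper bound in (8) now follows from convexity in $\theta$. The lower bound holds because $\eta=0$ at the extreme points of $Q_j$. By (8) and Lemma IV.1(i), $U$ is continuous up to $\partial\Omega$.

As a supremum of affine solutions, $U$ is a subsolution. Let $(q,\tau)$ be the gradient of a test function touching $U$ from below at $(x,\theta)\in\Omega\times(0,1)$. By convexity,

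$$u_0(y)\ge U(x,\theta)+q\cdot(y-x)-\tau\theta\quad\text{for all }y\in K.$$

Together with (10), this gives

$$u_0^*(q)\le q\cdot x-U(x,\theta)+\tau\theta\le u_0^*(q)+\theta\big(\eta(q)+\tau\big).$$

Hence $\tau+\eta(q)\ge0$. $\square$

Finitely many moves halve the slope of a layer.

**Lemma IV.3.** *There are polytopes $Q^k$, $k\ge0$, satisfying (5) with $\lambda=2^k$ and having the following property. One can pass from $(Q^{k+1},2^{k+1})$ to $(Q^k,2^k)$ through at most $C2^{(2N+2)k}$ pairs $(Q,\lambda)$ that satisfy (5) and $2^k\le\lambda\le2^{k+1}$, each set being the intersection of the previous one with a closed half-space.*

*Proof.* Choose a sufficiently fine net $F_k\subset\partial\Omega$, with at most $C4^{kN}$ points, so that the polytope $P_k=\{p:\ p\cdot\xi\le1\text{ for all }\xi\in F_k\}$ satisfies

$$\Omega^\circ\subset P_k\subset(1+2^{-2k-7})\,\Omega^\circ .$$

Put $Q(\lambda)=\lambda P_k$ for $2^k\le\lambda<2^{k+1}$, and $Q^k=Q(2^k)$.

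Let $\delta=2^{-k-6}$, and let $\lambda$ run downwards through the multiples of $\delta$ in $[2^k,2^{k+1})$. For each such $\lambda$,

$$\lambda\Omega^\circ\subset Q(\lambda)\subset(\lambda+\delta)\Omega^\circ\subset Q(\lambda+\delta)\subset(\lambda+2\delta)\Omega^\circ .$$

We pass from $Q(\lambda+\delta)$ to $Q(\lambda)$ by imposing the constraints $p\cdot\xi\le\lambda$, $\xi\in F_k$, one at a time. Every set obtained satisfies (5) with this $\lambda$, because $2\delta\le1/(16\lambda)$. There are $2^{2k+6}$ values of $\lambda$. $\square$

*Proof of Theorem IV.1.* After an affine change of time we work on $[-1,1]$, with initial time $-1$. We take $\tilde c=0$ on $[-1,0]$ and $\tilde c=c$ on $[0,1]$.

*Step 1: times in $E$.* Write $t\in E$ as $t=\sum_{k\ge1}2a_k3^{-k}$ with $a_k\in\{0,1\}$. Call the position $k\ge0$ *vacant* if $k\ge2$ and $(a_{k-1},a_k)=(1,0)$, and *occupied* otherwise. Two consecutive positions are never both vacant.

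If some gap of generation $k$ lies to the left of $t$, let $J$ be the last one and put $\beta_k(t)=c(J)-2^{-k}$. Otherwise, and for $k=0$, put $\beta_k(t)=0$. In all cases

$$0\le c(t)-\beta_k(t)\le3\cdot2^{-k}.$$

Since $\operatorname{Lip}g\le1/48$, the layers

$$\big(Q^k,\ 2^k,\ g(\beta_k(t))\big),\qquad k\text{ occupied},$$

form a stack of level $g(c(t))$. We let $u^g(\cdot,t)$ be its envelope, and we set $H(t,\cdot)=0$.

*Step 2: the gaps.* Let $(t_-,t_+)$ be a gap of generation $k$, and let $c_0$ be the value of $c$ on it. The digits of $t_-$ and $t_+$ agree up to rank $k-1$. From rank $k$ on they are $0,1,1,\dots$ and $1,0,0,\dots$ respectively. Consequently:

- each position other than $k$ and $k+1$ has the same status, and the same value of $\beta$, at $t_-$ and at $t_+$;
- position $k+1$ is occupied at $t_-$ and vacant at $t_+$, and position $k$ is occupied at $t_+$;
- $\beta_{k+1}(t_-)=c_0-2^{-k}=\beta_k(t_+)$.

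So the stack at $t_+$ is obtained from the stack at $t_-$ as follows. We delete the layer in position $k$, if there is one. We then bring the layer in position $k+1$ down to position $k$ by Lemma IV.3, keeping its height.

Each operation is a move. Indeed, the slope of the moving layer stays in $[2^k,2^{k+1}]$, the other slopes are at most $2^{k-1}$ or at least $2^{k+2}$, and its height is within $2^{-k}/48$ of $g(c_0)$. The moves do not depend on $g$. The layer just below the one being changed always has slope at least $2^{k-2}$.

Divide the gap into equal subintervals, one for each move. On each of them let $\theta(t)$ be a rescaled copy of a fixed smooth function that increases from $0$ to $1$, has positive derivative inside the interval, and is flat at its ends. With $\eta$ and $U$ given by Lemma IV.2, define

$$H(t,p)=\theta'(t)\,\eta(p),\qquad u^g(x,t)=U(x,\theta(t)).\tag{11}$$

Then $u^g$ solves the equation in $\Omega$ during the interior of each subinterval. In the gap, $H$ vanishes for $p\in2^{k-2}\Omega^\circ$, and $\theta'\le C3^k2^{(2N+2)k}$. This gives the growth bound of the theorem.

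*Step 3: the interval $[-1,0]$.* At $t=0$ all heights are $g(0)=0$. So $w=u^g(\cdot,0)$ does not depend on $g$, and $w\le-\sqrt d$. We use (10) and (11) once more, with $u_0=0$ and $\eta=w^*-u_0^*$. This $\eta$ is bounded, Lipschitz and nonnegative. As in Lemma IV.2, $U$ is a solution joining $0$ to $w$, and $w\le U(\cdot,\theta)\le\theta w$. In particular $U$ is continuous and vanishes on $\partial\Omega$.

*Step 4: continuity.* Fix $n\ge2$. Let $L$ be one of the $2^n$ closed intervals that remain when the gaps of generation at most $n$ are removed from $[0,1]$. The layers in positions $0,\dots,n$ are the same throughout $L$, and none of them is moved. One of them has slope at least $2^{n-1}$. By Lemmas IV.1 and IV.2, the following hold for $t\in L$:

$$H(t,p)=0\quad\text{for }p\in2^{n-1}\Omega^\circ,\tag{12}$$

$$u^g(x,t)\text{ does not depend on }t\quad\text{if }d(x)\ge4^{1-n},\tag{13}$$

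$$|u^g(x,t)-g(c(t))|\le C2^{-n}\quad\text{if }d(x)\le4^{1-n}.\tag{14}$$

The rest of $[-1,1]$ consists of finitely many intervals of the type used in (11). By (12), on bounded sets of $p$ the function $H$ is a finite sum of terms $\theta'(t)\eta(p)$, so it is locally Lipschitz. By (13) and (14), the oscillation on $L$ of the map $t\mapsto u^g(\cdot,t)\in C(K)$ is at most $C2^{-n}$. This map is continuous on the closure of each of the other intervals, and $n$ is arbitrary. Hence $u^g\in C(K\times[-1,1])$.

*Step 5: the equation in $\Omega$.* Let $\Omega'$ be an open set with compact closure in $\Omega$. The functions $u^g(\cdot,t)$ are convex and uniformly bounded, so they are uniformly Lipschitz in $\Omega'$. For large $n$, (12) and (13) then show that the equation holds in $\Omega'$ during the interior of each interval $L$. Together with Steps 2 and 3, this covers all but finitely many times. So $u^g$ is a viscosity solution in $\Omega\times(-1,1)$.

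*Step 6: the boundary.* Let $x\in\partial\Omega$ and $-1<t<1$. By Lemma IV.1(i), (8) and Step 3, we have $u^g(x,t)=g(\tilde c(t))$, and for some $\kappa(t)>0$

$$u^g((1-\varepsilon)x,t)\le u^g(x,t)-\kappa(t)\sqrt\varepsilon\qquad(0<\varepsilon<1).$$

No $C^1$ function can therefore touch $u^g$ from below at $(x,t)$ relative to $K\times(-1,1)$. Thus $u^g$ is a constrained solution. Different functions $g$ give different boundary values. $\square$

## V. A STATIONARY PROBLEM WITH A COERCIVE HAMILTONIAN

In a smooth bounded domain, the stationary problem with a coercive Hamiltonian satisfying (H1) has exactly one constrained solution [4, Theorem IV.1]. The following example shows that uniqueness may be lost in a polyhedron. Constrained solutions are defined as in §II, without the time variable, and $e_1=(1,0,0)$.

**Theorem V.1.** *Let $H(p)=\min(|p-e_1|,|p+e_1|)$. There are a bounded open polyhedron $\Omega\subset R^3$, whose closure is homeomorphic to a closed ball, and a piecewise linear function $f\in C(K)$, such that*

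$$u+H(\nabla u)=f\tag{15}$$

*has a continuum of Lipschitz constrained solutions.*

*Proof.* On the surface of the cube $[-1,1]^3$, consider the polygonal arc with successive vertices

$$-e_1,\ (-1,-\tfrac12,1),\ (\tfrac12,-\tfrac12,1),\ (\tfrac12,0,1),\ (-\tfrac12,0,1),\ (-\tfrac12,\tfrac12,1),\ (1,\tfrac12,1),\ e_1 .$$

Let $D$ be the set of points of the surface whose distance to the arc, in the maximum norm, is less than $1/10$. This is a polygonal disc. We set

$$\Omega=\{r\xi:\ 0<r<1,\ \xi\in D\}.$$

The set $K$ contains the segment $J=[-e_1,e_1]$.

The cone over $\{(0,x_2,1):|x_2|<1/10\}$ cuts $\Omega$ into two parts. Let $\Omega_1$ be the part containing $-e_1/2$, and let $\Omega_2$ be the other. Near the cut, $\Omega_1$ lies on the side $x_1>0$. Put $f=x_1$ on $\overline{\Omega}_1$ and $f=-x_1$ on $\overline{\Omega}_2$. Then $f$ is continuous, $|f|\le1$, and

$$f=|x_1|\ \text{ near each point of the cut in }\Omega,\qquad f=-|x_1|\ \text{ on }J .$$

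No test function touches $f$ from above on the cut, and $H(\nabla f)=0$ elsewhere in $\Omega$. So $f$ is a subsolution of (15).

We now use Perron's method [11]. For $0\le a\le1$, let $u_a$ be the supremum of all subsolutions $w$ such that $w\ge-2$ on $K$ and $w\le-a$ on $J$. This family contains $f-a$, so $u_a(0)=-a$. Its members satisfy $|\nabla w|\le4$ in $\Omega$. They are uniformly Lipschitz on $K$, because $K$ is a connected finite union of tetrahedra whose interiors lie in $\Omega$. Hence $u_a$ is a Lipschitz subsolution.

Suppose that $\varphi$ touches $u_a$ from below at $x\in K$, with $\varphi(x)=u_a(x)$, and that

$$u_a(x)+H(\nabla\varphi(x))<f(x).\tag{16}$$

Assume first that $x\notin J$ or $u_a(x)<-a$. Replacing $u_a$ near $x$ by $\max(u_a,\varphi+\delta-|\cdot-x|^2)$, with $\delta>0$ small, gives a member of the family that is larger at $x$, as in [4, Theorem II.1]. This is impossible.

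So $x\in J$ and $u_a(x)=-a$, and the restriction of $\varphi$ to $J$ has a local maximum at $x$. If $x\ne\pm e_1$, then $\partial_1\varphi(x)=0$, so $H(\nabla\varphi(x))\ge1$, and the left side of (16) is at least $1-a\ge0\ge f(x)$. If $x=\pm e_1$, the left side is at least $-a\ge-1=f(x)$. Both cases contradict (16).

Thus every $u_a$ is a constrained solution, and these solutions take different values at the origin. $\square$
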